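# From Staircase to Span: Gradient Boosting Learns Interactions That Random Forests Miss

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy regression trees choose a split by the correlation between one input and the label. On $d$ binary inputs, they learn a generic sparse function from $O(\log d)$ samples if its Fourier support is a *merged staircase*. We determine the corresponding class for gradient boosting. The condition is that the Fourier support *spans* $\mathbb F_2^s$, where $s$ is the number of relevant inputs. If it spans, two boosted CART trees learn the function from $O(\log d)$ samples for almost every choice of coefficients, under a noise condition that can always be met by adding noise to the labels. If it does not span, boosting needs $d^{1/2-o(1)}$ samples with any number of trees. The reason is that the first tree, by overfitting, applies a nonlinear transformation to the training labels, and the learning rate decides whether the second tree can detect it. We deduce that two boosted trees learn from $O(\log d)$ samples functions for which subsampled random forests need $\exp(d^{\Omega(1)})$. We also show that the staircase property is not necessary even for a single CART tree.

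## 1 Introduction

A basic question about tree ensembles is which functions they can learn when most inputs are irrelevant. Sparse functions on the hypercube are the standard test case. CART [BFOS84] splits a node on the input most correlated with the label, so its high-dimensional guarantees assume that some relevant input is correlated with the label at every stage [SZ20, CVFL22]. Tan, Klusowski and Balasubramanian [TKB24] tied this assumption to the merged-staircase property of [ABM22]. They proved that $O(\log d)$ samples suffice for generic staircase functions, and they state an exponential lower bound for greedy trees and random forests on all other functions.

These results do not cover gradient boosting [Fri01], where each tree is fitted to the residuals of the earlier ones. A population calculation suggests that boosting cannot help. If no input is correlated with the label, the first tree has no reason to split on a relevant input. It then predicts a constant, and the second tree faces the same problem.

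Recent work on neural networks shows why this calculation can mislead. Tsiolis, Mousavi-Hosseini and Erdogdu [TME25] study two correlational updates made in sequence on the same sample. The first update, with learning rate $\eta$, inserts powers of the label into the second. Once $\eta$ passes a threshold, these powers determine the sample complexity. Boosting also makes successive correlational updates on the same data, scaled by a learning rate. A tree, however, is the result of a discrete search, so it is not clear which function of the label it produces.

### 1.1 Our Contributions

We address the following question.

> *Which sparse functions can gradient boosted trees learn from $O(\log d)$ samples?*

- In Section 3 we show that, for generic coefficients, the answer is the class of functions whose Fourier support spans $\mathbb F_2^s$. Two trees and $O(\eta^{-2}\log d)$ samples suffice, under a noise condition that the learner can enforce. To our knowledge, this is the first logarithmic guarantee for boosted CART trees beyond staircase functions.
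- In Sections 4.1 and 4.2 we separate boosting from random forests. On explicit functions made only of high-order interactions, boosting needs $O(\log d)$ samples and subsampled forests need $\exp(d^{\Omega(1)})$.
- In Section 4.3 we give a non-staircase function that one CART tree learns from $O(\log d)$ samples. The necessity part of [TKB24, Theorem 1.1] therefore needs a further hypothesis. None of our proofs relies on it.

Section 2 defines the model, Section 5 outlines the main proof, and Section 6 lists what remains open. Complete proofs are in the appendices.

**Notation.** We write $[s]=\{1,\dots,s\}$ and $\chi_S(z)=\prod_{k\in S}z_k$. The sample average is $\mathbb P_n$. For functions, $\|\cdot\|$ is the $L^2$ norm under the input distribution. "With high probability" means with probability tending to one as $d\to\infty$. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ within proofs depend only on the target and the noise law.

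### 1.2 Related Work

**Greedy trees in high dimensions.** Consistency of CART and forests is known under submodularity [SZ20], sufficient impurity decrease [CVFL22] and the generic staircase property [TKB24]. All three conditions fail when a nonconstant target has no linear term. Our lower bounds compare a relevant input with the irrelevant ones by symmetry, an idea we take from [TKB24]. Skewing [PR03] exposes interactions by deliberately reweighting the sample. In our analysis, a reweighting arises from the unmodified splitting rule.

**Data reuse and label transformations.** That reusing a batch transforms the labels was shown for neural networks in [DTA+24, LOSW24, ADK+24]. From [TME25] we take the plan of expanding this transformation in powers of the label and comparing its $\eta$-dependent size with the noise. Joshi, Misiakiewicz and Srebro [JMS24] showed that label transformations reduce the query complexity of some sparse Boolean functions. They obtain this gain by changing the loss, whereas we keep the squared loss. The example in Section 4.1 is a weighted version of one of theirs.

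## 2 Problem Setup

We observe $n$ independent copies of
$$x=(z,\xi)\sim\mathrm{Unif}\big(\{\pm1\}^s\times\{\pm1\}^{d-s}\big),\qquad y=f(z)+\zeta,\qquad f=\sum_{S\in\mathcal S}c_S\chi_S .$$
Here $\mathcal S$ is a family of nonempty sets with union $[s]$, and every $c_S$ is nonzero. The noise $\zeta$ is bounded, symmetric and independent of $x$, and it may be zero. Let $B$ bound $|y|$. The target and the noise law stay fixed as $d$ grows. We call the columns of the data matrix given by $z$ *relevant*, and those given by $\xi$ *noise columns*. The learner is not told which are which.

**CART.** We identify a node $v$ with the samples it contains. Given responses $r_i$, the node is split on the nonconstant column with the largest empirical *gain*
$$\operatorname{Cov}_v(r,x_j)^2/\operatorname{Var}_v(x_j).$$
This is the usual impurity decrease. Ties are broken by a uniformly random ordering of the columns. Splitting stops at depth $D$, or when all columns are constant. Each leaf predicts its mean response.

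**Boosting.** Set $F_0=0$. Fit a tree $T_t$ to the residuals $y_i-F_{t-1}(x_i)$, and set $F_t=F_{t-1}+\eta_tT_t$. For two rounds we write $F_2=\eta T_1+\gamma T_2$.

Two properties of $\mathcal S$ govern our results.

**Definition 1 (Staircase closure).** A set $J\subseteq[s]$ is *closed* if no $S\in\mathcal S$ has $|S\setminus J|=1$. Intersections of closed sets are closed, so there is a smallest closed set $A$. An *$A$-cell* is a subcube of $\{\pm1\}^s$ obtained by fixing the coordinates in $A$.

The merged-staircase property is the statement $A=[s]$. If $f$ has no linear term, then $A=\emptyset$.

**Definition 2 (Spanning).** The family $\mathcal S$ *spans* if the indicator vectors of its members span $\mathbb F_2^s$. Equivalently, $f$ is not invariant under flipping any nonempty set of relevant coordinates.

A merged staircase contains a triangular basis of $\mathbb F_2^s$. Spanning asks only that $\mathcal S$ contain some basis.

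## 3 Sample Complexity of Gradient Boosting

Our one assumption ensures that the first tree uses no relevant column outside $A$. Let $\mu_Q$ and $\sigma_Q^2$ be the mean and variance of $y$ on an $A$-cell $Q$.

**Assumption 1.** For every $A$-cell $Q$ and every $k\in[s]\setminus A$,
$$\big|\mathbb E[(y-\mu_Q)^2z_k\mid Q]\big|<(\sqrt2-1)\,\sigma_Q^2 .$$

The left side is at most $\operatorname{Var}(f\mid Q)$. Hence the assumption holds whenever $\operatorname{Var}\zeta>\sqrt2\|f\|_\infty^2$. It can also hold without noise, as in Section 4.1.

**Theorem 1.** Suppose that $\mathcal S$ spans and $A\ne[s]$, and fix the law of $\zeta$. The following holds for Lebesgue-almost every $c$ that satisfies Assumption 1. Given $\varepsilon\in(0,1)$, for every sufficiently large $K$ there is a constant $C_K$ with this property. Fix
$$0<\eta\le1-\varepsilon,\qquad 0\le\gamma\le1,\qquad \alpha\ge C_K\,\eta^{-2}.$$
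Run two rounds of boosting with $n=\lceil\alpha\log d\rceil$ samples and depth $D=\lfloor\log_2(\alpha/K)\rfloor$. Then, with high probability, the first $s$ levels of $T_2$ split only on relevant columns, and
$$\|F_2-f\|\le(1-\gamma)\|f\|+\varepsilon .$$

The choice $\eta=\gamma=1-\varepsilon$ is ordinary boosting with a constant learning rate. The depth is set so that each leaf holds on the order of $K\log d$ samples.

The scaling $\eta\asymp\sqrt{\log d/n}$ marks a transition in what the second tree does at its root.

**Proposition 2.** Suppose that $A=\emptyset$, that $\alpha$ is a large constant, and that $n=\lceil\alpha\log d\rceil$. If $\eta\le\sqrt{\operatorname{Var}y}/(3B\sqrt\alpha)$, then with high probability the root of $T_2$ splits on a noise column.

Spanning is also necessary, however many trees are used.

**Theorem 3.** Suppose that $\mathcal S$ does not span. Run boosting with any prescribed positive depths and any prescribed learning rates in $[\eta,1]$. If $n^2\log d=o(\eta d)$, then with high probability
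$$\inf_{M\ge0}\|F_M-f\|\ge\min_{S\in\mathcal S}|c_S|-o(1).$$

**Corollary 4.** Consider boosting with a learning rate in $(0,1]$ that does not depend on $d$. Allow the learner to add independent, bounded, symmetric noise to the labels. For almost every $c$, every fixed accuracy is attainable from $O(\log d)$ samples if and only if $\mathcal S$ spans.

*Proof.* Necessity is Theorem 3. If $A=[s]$, one tree of depth $s$ suffices, by [TKB24] or the first step of Appendix B.4. Otherwise add independent signs of integer magnitude greater than $2^{1/4}\|f\|_\infty$ and apply Theorem 1. Only countably many noise laws occur, so the exceptional coefficients still form a null set. ∎

Adding noise to the labels is the output smearing of [Bre00].

## 4 Examples

### 4.1 Pure Interactions of High Order

For even $s\ge4$, let
$$f_s(z)=\sum_{i=1}^s2^{i-1}\prod_{k\ne i}z_k .$$
This function is uncorrelated with every function of at most $s-2$ inputs, so $A=\emptyset$. Its support is a basis of $\mathbb F_2^s$, because the matrix with zero diagonal and ones elsewhere is its own inverse modulo 2. Since $f_s^2$ is even, Assumption 1 holds for every noise law. The coefficients are those for which Lemma B.3 checks nondegeneracy directly.

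**Corollary 5.** The conclusion of Theorem 1 holds for $f_s$ under every bounded symmetric noise law, including $\zeta=0$.

### 4.2 Random Forests

A *subsampled random forest* is an average of any number of CART trees, each fitted to the labels of a subsample drawn without replacement. As in [Bre01], each node is offered a uniformly random set of columns of a prescribed size. We allow any depth limit and any minimum size for splitting a node. A single CART tree is a special case.

**Theorem 6.** Suppose that $f$ has no linear term. Let $\zeta=\tau\zeta_0$, where $\zeta_0$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. There are an absolute constant $\delta_0>0$ and a constant $C_f$ such that, for fixed $\tau\ge C_f$ and all $n\le\exp(d^{\delta_0})$, every subsampled random forest $F$ satisfies
$$\mathbb E\|F-f\|^2\ge\|f\|^2-C_f/\tau-o(1).$$

Take $f=f_s$ and $\tau$ large. Forests then barely improve on the zero predictor with $\exp(d^{\delta_0})$ samples. On the same distribution, two boosted trees reach any fixed accuracy with $O(\log d)$ samples.

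### 4.3 A Single Tree

When Assumption 1 fails, the lower levels of a tree can profit from overfitting in its upper levels.

**Proposition 7.** Let $f=z_1z_2+z_1z_2z_3+\frac12z_1z_3$ and $\zeta=0$. Fix $D\ge3$ and a sufficiently large $\alpha$. With high probability, the depth-$D$ CART tree $T$ fitted to $\lceil\alpha\log d\rceil$ samples satisfies
$$\|T-f\|^2\le25\,(15/16)^{\lfloor(D-3)/4\rfloor}.$$

Letting $D$ and $\alpha$ grow slowly with $d$ gives expected risk $o(1)$ with $n\le\log^2d$, although $f$ is not a merged staircase. This contradicts the necessity statement as it appears in Theorem 1.1 of the arXiv version of [TKB24]. The example works because $z_3$ is uncorrelated with $y$ but correlated with $y^2$. It does not affect their lower bound for parities.

## 5 Proof Sketch

Take $A=\emptyset$ for simplicity, and consider a node with $m$ samples. Among $d$ random columns, the search can find any pattern of probability about $1/d$. A large deviation argument shows that the best column behaves like a sequence of independent signs with means
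$$\mathbb E[\xi_{ij}\mid y_i]\approx\tanh\Big(\sqrt{2\log d/m}\;y_i/\sigma\Big).$$
A split on a noise column is therefore a weak, nonlinear threshold on the label.

We compose these splits down to leaves of size about $2\rho^{-2}\log d$. On the training set, the first tree then acts on average as a function $\psi(y)$. For deep trees,
$$\psi(y)=\sum_{j\ge0}\rho^{j+1}\big(\kappa_j+O(\rho)\big)y^j,\qquad \kappa_j=\frac{\sigma^{1-j}}{2^{(j+1)/2}-1}\cdot\frac{\tanh^{(j)}(0)}{j!}.$$
Every odd power appears. Multiplying monomials adds their supports modulo 2, so powers of $f$ explore the span of $\mathcal S$. We show that, generically, $\psi(y)$ is correlated with a free coordinate on every subcube.

The second tree sees $y-\eta\psi(y)$. In its top levels, some relevant column has covariance of order at least $\eta$ with the residual, while every noise column has covariance $O(\sqrt{\log d/n})$. The first quantity depends on the leaf size and the second on the total sample size. Comparing them gives $n\asymp\eta^{-2}\log d$.

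## 6 Conclusion

Fitting trees in sequence to the same data enlarges the class of learnable functions from staircases to spanning families. The gain is invisible at the population level, because it comes from splits on irrelevant inputs.

Several questions remain. We do not know whether added noise is needed when Assumption 1 fails. The constant $C_K$ is not explicit, and Proposition 2 concerns only the root split. Unbounded noise and bootstrapped forests are also outside our proofs.

## A Technical Background

A *null tree* is a CART tree fitted to the labels of the samples whose $z$ lies in a given subcube, with the relevant columns deleted. We address its nodes by sign sequences. The sign $+$ leads to the child with the larger label mean, or in a tie to the child with the smallest sample index.

A *fresh column* $\xi'$ is a vector of uniform signs independent of everything else, and $\mathbb P'$ denotes probability over $\xi'$ alone. The fresh column takes the index of a deleted column. This fixes its rank in ties and, in a forest, whether it is offered. A column *wins at $v$* if it would be chosen at $v$ when added to the candidates.

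**Lemma A.1.** Let $v$ be the node of a null tree at a fixed address of length $l$. Let $E(v)$ be a set of sign patterns on $v$, determined by $v$ and the pairs $(z_i,y_i)$.

- (a) A fresh column wins at $v$ with probability at most $(l+1)/(d-s)$.
- (b) The probability that $\mathbb P'(E(v))\le p$ and the column splitting $v$ lies in $E(v)$ is at most $dp$.
- (c) For two disjoint nodes, the probability that one column splits both and the event in (b) occurs at both is at most $dp^2$.

*Proof.* (a) If $\xi'$ wins at $v$, the tree grown with $\xi'$ included selects it at one of the $l+1$ nodes along the address. The $d-s+1$ columns of that tree are exchangeable.

(b) If column $j$ splits $v$, it is not used at an ancestor. So $v$ is also the node at this address in the tree grown without column $j$, and that tree is independent of column $j$. Sum over $j$.

(c) Argue as in (b), using that the entries on disjoint nodes are independent. ∎

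Let $H(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$ on $[-1,1]$. This is the convex conjugate of $\log\cosh$, and $H(u)\ge u^2/2$.

**Lemma A.2.** Let $\nu$ be a finite measure and $\Phi$ a bounded map into $\mathbb R^m$. Suppose that points $\omega_i$, depending on $d$, satisfy
$$\frac1{\log d}\sum_i\log\cosh\langle\theta,\Phi(\omega_i)\rangle\to\int\log\cosh\langle\theta,\Phi\rangle\,d\nu\quad\text{for all }\theta .$$
Then $V=(\log d)^{-1}\sum_i\xi_i'\Phi(\omega_i)$ obeys a large deviation principle at speed $\log d$, with good rate function
$$I(V)=\min\Big\{\int H(u)\,d\nu:\ |u|\le1,\ \int u\Phi\,d\nu=V\Big\}.$$

*Proof.* The limit is finite and differentiable in $\theta$. The Gärtner–Ellis theorem [DZ98, Theorem 2.3.6] therefore gives the principle, with the conjugate of the limit as rate. The displayed $I$ is convex, and it is lower semicontinuous by weak compactness. Pointwise maximization shows that its conjugate is the limit, so the two rates agree. ∎

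The next lemma is the block argument of [Mon90].

**Lemma A.3.** If $q$ is a positive integer and $\|a\|_2^2\ge2q\|a\|_\infty^2$, then
$$\mathbb P'\Big(\sum_ia_i\xi_i'\ge\sqrt{q/8}\,\|a\|_2\Big)\ge(3/32)^q .$$

*Proof.* Divide the indices greedily into $q$ blocks, each of squared norm at least $\|a\|_2^2/(2q)$. By the Paley–Zygmund inequality and symmetry, each block sum is at least half the norm of its block with probability at least $3/32$. The blocks are independent. ∎

## B Proof of Main Result

In B.1 to B.3 we fix an $A$-cell $Q$, and $\mathbb E$ is conditional on $Q$. Write $\mu=\mu_Q$ and $\sigma=\sigma_Q$. The pair $(z,\zeta)$ ranges over a probability space $\Omega$ that does not depend on $c$, and $y\in L^\infty(\Omega)$ is affine in $c$.

### B.1 One Split

For a weight $w\in L^\infty(\Omega)$ near $1$, put $\mathbb E_wg=\mathbb E[wg]/\mathbb E[w]$. For a function $u$, put $a=\mathbb E_wu$ and $\beta=\operatorname{Cov}_w(u,y)$. Consider the problem
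$$\text{maximize }\ \frac{\beta^2}{1-a^2}\quad\text{subject to}\quad|u|\le1,\quad\mathbb E[wH(u)]\le\rho^2/2. \tag{1}$$

**Lemma B.1.** Fix a real $c^\circ$ with $\sigma>0$. On a complex neighborhood of $(w,\rho,c)=(1,0,c^\circ)$ there are bounded holomorphic functions $t$ and $b$, with $t(1,0,c)=1/\sigma$ and $b(1,0,c)=\mu$, for which the following holds. For real arguments with $\rho>0$, the maximizers of (1) are exactly $\pm u$, where
$$u=\tanh\big(\rho\,t\,(y-b)\big),$$
and the constraint on $H$ is tight.

*Proof.* Since $H(u)\ge u^2/2$, every feasible $u$ has $a,\beta=O(\rho)$. A maximizer exists by weak compactness, and the maximum is positive. After a change of sign we may assume $\beta>0$.

The feasible set is convex, so the maximizer also maximizes the derivative of the objective at that point. This derivative is a positive multiple of
$$u'\mapsto\mathbb E_w[u'(y-b)],\qquad b=\mathbb E_wy-\frac{a\beta}{1-a^2}.$$
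The function $\vartheta\mapsto\mathbb E[wH(\tanh\vartheta(y-b))]$ is increasing for $\vartheta>0$ and of order $\vartheta^2$ near zero. Choose $\vartheta>0$ so that it equals $\rho^2/2$. The expression $\vartheta(y-b)u'-H(u')$ has the unique pointwise maximizer $\tanh\vartheta(y-b)$. This function is therefore the only feasible maximizer of the derivative.

Set $t=\vartheta/\rho$. Then $(t,b)$ solves
$$2\rho^{-2}\,\mathbb E\big[wH(\tanh\rho t(y-b))\big]=1,\qquad b-\mathbb E_wy+\frac{a\beta}{1-a^2}=0,$$
and $(t,b)\to(1/\sigma,\mu)$ as the arguments approach $(1,0,c^\circ)$. We have $H(\tanh\theta)=\theta\tanh\theta-\log\cosh\theta=\theta^2/2+O(\theta^4)$. So both equations extend holomorphically across $\rho=0$.

At the base point they read $t^2\mathbb E(y-b)^2=1$ and $b=\mu$, with Jacobian $\operatorname{diag}(2\sigma,1)$ in $(t,b)$. The holomorphic implicit function theorem, with a Banach space parameter, gives a unique local solution. ∎

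### B.2 The Limit of a Null Tree

Fix a depth $L$ and set $\rho_l=2^{-(L-l)/2}\rho$. Start from $w_\emptyset=1$. For an address $v=(v_0,\dots,v_{l-1})$ with $l<L$, let $u_v$ be the function from Lemma B.1 for $(w_v,\rho_l)$, and define
$$w_{v\pm}=w_v(1\pm u_v).$$
Write $t_v,b_v,a_v,\beta_v$ for the associated quantities, and $\mu_v=\mathbb E_{w_v}y$.

We have $\|u_v\|_\infty\le C|\rho_l|$ and $\sum_{i<l}|\rho_i|\le(1+\sqrt2)|\rho_l|$. For small $\rho$, the weights therefore stay in the domain of Lemma B.1 for every $L$. Also $u_v=\rho_l(y-\mu)/\sigma+O(\rho_l^2)$. Hence, uniformly in $L$,
$$w_v=1+\Lambda_v\frac{y-\mu}\sigma+O(\rho_l^2),\qquad\Lambda_v=\sum_{i<l}v_i\rho_i,\qquad\beta_v=\sigma\rho_l+O(\rho_l^2). \tag{2}$$

**Lemma B.2.** Let $n=\lceil\alpha\log d\rceil$, and suppose that $\rho^2=2^{|A|+L+1}/\alpha$ is below a small constant independent of $L$. For every node $v$ of depth $l\le L$ in the null tree on $Q$, and every bounded $\varphi$ on $\Omega$,
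$$\mathbb P_n[1_v\varphi]\to2^{-|A|-l}\,\mathbb E[w_v\varphi]\quad\text{in probability.}$$
Moreover, with high probability no column is used twice in the depth-$L$ null trees of all the $A$-cells.

*Proof.* At the root this is the law of large numbers. Assume the claim at $v$, with $l<L$. Apply Lemma A.2 to the samples in $v$, with $\Phi=(1,y,\varphi)$ and $\nu=2\rho_l^{-2}w_v\,\mathbb P(\cdot\mid Q)$.

Its hypothesis holds in probability for each $\theta$. Every subsequence has a further subsequence along which it holds almost surely for rational $\theta$, and hence for all $\theta$ by convexity. So each large deviation bound used below holds with probability tending to one.

The set $\{I\le1\}$ is the image of the feasible set of (1). Near this set, the gain of a column equals
$$G(V)=\frac{(V_2-\mu_vV_1)^2}{\nu(\Omega)^2-V_1^2}$$
up to a uniform error that vanishes in probability. By Lemma B.1, the maximizers of $G$ on $\{I\le1\}$ are exactly $\pm V^*$, where $V^*=\int u_v\Phi\,d\nu$. The same lemma gives $I(\pm V^*)=1$.

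Outside any open neighborhood of $\{I\le1\}$ we have $\inf I>1$. By Lemma A.1(b), the selected column has its $V$ in that neighborhood with high probability.

By convexity, $I((1-\delta)V^*)\le1-\delta$. So a fresh column lands within $\delta$ of $(1-\delta)V^*$ with probability at least $d^{-1+\delta/2}$. If the selected gain were below $G(V^*)-O_L(\delta)$, every such fresh column would win. By Lemma A.1(a), this situation has probability $O_L(d^{-\delta/2})+o(1)$.

Since $\delta$ is arbitrary, the selected column has $V\to\pm V^*$. The sums of $\varphi$ over the two children are $\frac12\sum_{i\in v}(1\pm\xi_{ij})\varphi(\omega_i)$, and $\beta_v>0$ identifies the child addressed by $+$. This completes the induction.

Finally, $\inf I>2/3$ on a small closed neighborhood of $\{\pm V^*\}$. By Lemma A.1(c), two given disjoint nodes share a column with probability at most $d^{-1/3}+o(1)$. Nested nodes never share a column, and the number of nodes is fixed. ∎

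### B.3 The Label Transformation

Define
$$\psi_L=2^{-L}\sum_{|v|=L}\mu_vw_v .$$
This is a function of $y$, and $\|\psi_L-\mu\|_\infty\le C\rho$. By Lemma B.2, the fitted values $T$ of the null tree satisfy
$$\mathbb P_n[1_QT\varphi]\to2^{-|A|}\,\mathbb E[\psi_L\varphi]. \tag{3}$$

Let $\Psi_L(w)$ be the same sum when the recursion starts from the weight $w$. It is holomorphic in $(w,\rho,c)$ and bounded on a fixed neighborhood, uniformly in $L$. On a smaller neighborhood, Cauchy's estimate gives
$$\|\Psi_L(w)-\Psi_L(w')\|_\infty\le C\|w-w'\|_\infty . \tag{4}$$
Now $\psi_{L+1}=\frac12(\Psi_L(w_+)+\Psi_L(w_-))$, where $\|w_\pm-1\|_\infty\le C2^{-L/2}$. So $\psi_L$ converges to a limit $\psi_\infty$ that is holomorphic in $(\rho,c)$, and
$$\|\psi_L-\psi_\infty\|_\infty\le C2^{-L/2}. \tag{5}$$

**Lemma B.3.** Suppose that $\mathcal S$ spans and $A\neq[s]$. For almost every $c$, every subcube $R\subseteq Q$ with more than one point has a free coordinate $k$ for which $\rho\mapsto\mathbb E[\psi_\infty z_k\mid R]$ is not identically zero.

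*Proof.* **Step 1: expansion in powers of the label.** The children of $v$ have means $\mu_{v\pm}=\mu_v\pm\beta_v/(1\pm a_v)$. Telescoping gives
$$\psi_L(y)=\mu+\sum_{l<L}2^{-l}\sum_{|v|=l}w_v(y)\,\frac{\beta_v\,(u_v(y)-a_v)}{1-a_v^2}.$$
Put $q_l=2^{-(L-l)/2}$ and $Y=\rho y$, so that $u_v(y)=\tanh(q_lt_v(Y-\rho b_v))$. Then $\psi_L(y)=\mu+\rho\,\Xi_L(Y,\rho)$ for a function $\Xi_L$ that is holomorphic on a fixed bidisc about the origin. It is bounded there uniformly in $L$, because $|\beta_v/\rho|\le Cq_l$ and $\sum_lq_l\le1+\sqrt2$.

At $\rho=0$ we have $t_v=1/\sigma$, $a_v=0$ and $\beta_v/\rho=\sigma q_l$. Since $2^{-l}\sum_{|v|=l}w_v=1$,
$$\Xi_L(Y,0)=\sigma\sum_{m=1}^L2^{-m/2}\tanh(2^{-m/2}Y/\sigma).$$
Therefore $\psi_L(y)=\mu+\sum_{j\ge0}\rho^{j+1}\kappa_{L,j}(\rho)y^j$, where $|\kappa_{L,j}|\le C^{j+1}$ on a fixed disc, and
$$\kappa_{L,j}(0)\ \longrightarrow\ \kappa_j=\frac{\sigma^{1-j}}{2^{(j+1)/2}-1}\cdot\frac{\tanh^{(j)}(0)}{j!}\qquad\text{as }L\to\infty.$$
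The odd Taylor coefficients of $\tanh$ are all nonzero, so $\kappa_j\ne0$ for odd $j$.

**Step 2: one nondegenerate choice of $c$.** Choose $S_1,\dots,S_p\in\mathcal S$ so that the sets $S_i\setminus A$ form a basis of $\mathbb F_2^{[s]\setminus A}$. Set $c_{S_i}=2^{i-1}$ and set the other coefficients to zero. We keep the same cell $Q$; the recursion of B.2 is defined for any $c$ with $\sigma>0$.

The map $z\mapsto(\chi_{S_i}(z))_i$ is a bijection from $Q$ to $\{\pm1\}^p$. So on $Q$ the function $f$ is injective, never zero and symmetrically distributed. In particular $y$ is symmetric and $\mu=0$.

By uniqueness in Lemma B.1, replacing $w(y)$ by $w(-y)$ replaces $(t,b)$ by $(t,-b)$. Induction gives $w_{-v}(y)=w_v(-y)$ and $\mu_{-v}=-\mu_v$. Thus $\psi_L$ is odd.

Let $z^*$ maximize $|f|$ on $R$. At most one other point $z'\in R$ attains this maximum, and then $f(z')=-f(z^*)$. Choose $k$ with $z'_k\ne z^*_k$, or any free $k$ if there is no such $z'$. For odd $j$, the dominant terms of $\sum_{z\in R}f(z)^jz_k$ have the same sign. So this sum is nonzero for all large odd $j$.

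Let $j$ be the least odd integer with $\mathbb E[f^jz_k\mid R]\ne0$. The odd moments of $\zeta$ vanish. Hence $\mathbb E[y^iz_k\mid R]=0$ for odd $i<j$, and $\mathbb E[y^jz_k\mid R]=\mathbb E[f^jz_k\mid R]$. Step 1 now gives
$$\mathbb E[\psi_\infty z_k\mid R]=\kappa_j\,\mathbb E[f^jz_k\mid R]\,\rho^{j+1}+O(\rho^{j+2}),$$
with a nonzero leading coefficient.

**Step 3: almost every $c$.** Keep this $k$ and $j$. The coefficient of $\rho^{j+1}$ in $\mathbb E[\psi_\infty z_k\mid R]$ is real analytic in $c$ on the set $\{\sigma>0\}$.

A closed set cannot omit exactly one coordinate, so $p\ge2$. The set $\{\sigma=0\}$ is therefore empty or a linear subspace of codimension at least two, and $\{\sigma>0\}$ is connected. By Step 2 the coefficient is not identically zero, so its zero set is null. There are finitely many $R$. ∎

### B.4 The First Tree

From now on $\mathbb E$ is unconditional. Put $L=D-|A|$, so that $\rho^2=2^{D+1}/\alpha\in(1/K,2/K]$. We choose $K$ large and then $C_K$ large. The constants $C$ below do not depend on $K$, $\alpha$ or $\eta$, and all statements hold with high probability.

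**The top levels.** Let $R$ be a subcube that fixes a proper subset $J$ of $A$ and nothing else. Since $J$ is not closed, some $S\in\mathcal S$ has $S\setminus J=\{k\}$. Since $A$ is closed, $k\in A$. Then $\mathbb E[fz_k\mid R]$ is a nonzero linear form in $c$. We discard the null set where one of these forms vanishes, together with the null sets of Lemma B.3.

For $k\notin A$ we have $\mathbb E[fz_k\mid z_A]=0$. Hoeffding's inequality and a union bound give
$$\max_{j,\,z^\circ}\Big(\big|\mathbb P_n[\xi_j1_{z=z^\circ}]\big|+\big|\mathbb P_n[y\,\xi_j1_{z=z^\circ}]\big|\Big)\le C\alpha^{-1/2}. \tag{6}$$
On $R$, some column in $A$ therefore has gain bounded below, while every column outside $A$ has gain $O(1/\alpha)$. So the first $|A|$ levels of $T_1$ produce the $A$-cells.

**The remaining levels.** Let $v$ have depth $l<L$ in the null tree on $Q$. For $k\in[s]\setminus A$, put $M_k=\mathbb E[(y-\mu)^2z_k\mid Q]$. Both $z_k$ and $(y-\mu)z_k$ have mean zero on $Q$. By Lemma B.2 and (2), the square roots of the gains at $v$ converge to
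$$\frac{|\Lambda_vM_k|}{\sigma}+O(\rho_l^2)\ \text{ for column }k,\qquad\sigma\rho_l+O(\rho_l^2)\ \text{ for the best noise column.} \tag{7}$$
We have $|\Lambda_v|\le(1+\sqrt2)\rho_l$. Under Assumption 1, the noise column therefore wins once $K$ is large.

Thus $T_1$ coincides with the null tree on every $A$-cell. Write $f_A=\mathbb E[f\mid z_A]$, and let $\psi$ equal the function $\psi_L$ of the cell $Q$ on each $Q$. Then
$$\|T_1-f_A\|_\infty+\|\psi-f_A\|_\infty\le C\rho . \tag{8}$$

### B.5 The Second Tree

**Noise columns.** We claim that
$$\max_{j,\,z^\circ}\big|\mathbb P_n[T_1\xi_j1_{z=z^\circ}]\big|\le C\alpha^{-1/2}. \tag{9}$$
Let $T^{(j)}$ be the function formed by the null trees grown without column $j$. It is bounded by $B$ and independent of column $j$. Hoeffding's inequality and a union bound give (9) with $T_1$ replaced by $T^{(j)}$, or by $T^{(j)}1_{v^c}$ for any node $v$ of $T^{(j)}$. This covers every column that $T_1$ does not use.

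Any other column $j$ is used at exactly one node $v$, by Lemma B.2. Outside $v$ we have $T_1=T^{(j)}$, so it remains to bound the contribution of $v$. On $v$ we have $\xi_j=\pm(1_{v+}-1_{v-})$. If $v$ has depth $l$ in the null tree on $Q$, this contribution converges, up to sign, to
$$2^{-|A|-l-1}\,\mathbb E\Big[\big(\Psi_{L-l-1}(w_{v+})-\Psi_{L-l-1}(w_{v-})\big)1_{z=z^\circ}\ \Big|\ Q\Big].$$
By (4), this is at most $C2^{-l}\rho_l\le C\alpha^{-1/2}$ in absolute value. This proves (9).

By (6) and (9), on every subcube $R\subseteq\{\pm1\}^s$, every noise column has gain at most $C/\alpha$ for the residual $y-\eta T_1$.

**Relevant columns.** By (3), the gain of a free relevant column $k$ on $R$ converges to $g_k^2$, where
$$g_k=\mathbb E[(f-\eta\psi)z_k\mid R].$$

Suppose first that $R$ fixes only a proper subset of $A$. By (8), $g_k=(1-\eta)\mathbb E[fz_k\mid R]+O(\rho)$ for $k\in A$, and $g_k=O(\rho)$ otherwise. Since $1-\eta\ge\varepsilon$, a column in $A$ is selected once $K$ is large. So $T_2$ also begins by producing the $A$-cells.

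Now let $R$ lie in an $A$-cell and have more than one point. If some free $k$ has $\mathbb E[fz_k\mid R]\ne0$, then $|g_k|$ is bounded below for large $K$.

Otherwise take $k$ from Lemma B.3. The zeros of a nonzero holomorphic function are isolated. So for large $K$ there is $\phi_K>0$ such that
$$|\mathbb E[\psi_\infty z_k\mid R]|\ge2\phi_K\quad\text{whenever }\rho>0\text{ and }\rho^2\in[1/K,2/K].$$
Taking $C_K$ large makes $L$ large, and (5) then gives $|g_k|\ge\eta\phi_K$. After enlarging $C_K$, the condition $\alpha\ge C_K\eta^{-2}$ gives $g_k^2>C/\alpha$.

In each case a relevant column is selected. Hence the first $s$ levels of $T_2$ fix all of $z$.

### B.6 The Risk

There are at most $(d+2)^{2^{D+1}}$ trees $g$ of depth at most $D$ with values in $\{\pm1\}$. The logarithm of this number is at most $2\rho^2n$. Apply Hoeffding's inequality and a union bound to the functions $g$ and $\zeta g$, and choose the signs on the leaves of $T_2$. This gives
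$$\sum_{\text{leaves }v}\Big(|\mathbb P_n(v)-\mathbb P(v)|+|\mathbb P_n[\zeta1_v]|\Big)\le C\rho . \tag{10}$$

Let $e=T_2-(f-\eta f_A)$. On each leaf $z$ is constant, so $e$ is constant there and equals the leaf average of $\zeta-\eta(T_1-f_A)$. By (8) and (10), $\mathbb P_n|e|\le C\rho$. Since $e$ is bounded, (10) then gives $\|e\|^2\le C\,\mathbb E|e|\le C\rho$. Finally,
$$F_2-f=\eta(T_1-f_A)+\gamma e-(1-\gamma)(f-\eta f_A),$$
and $\|f-\eta f_A\|\le\|f\|$ because $f_A$ is an orthogonal projection of $f$. So $\|F_2-f\|\le(1-\gamma)\|f\|+CK^{-1/4}$. This proves Theorem 1. ∎

## C Lower Bounds for Boosting

### C.1 Proof of Proposition 2

Apply Lemma B.2 with $L=1$, so that $\rho_0=\sqrt{2/\alpha}$. By (2), some noise column has covariance with $y$ at least $\sigma\alpha^{-1/2}$ in absolute value. Each relevant column has covariance $o(1)$ and variance $1-o(1)$.

Subtracting $\eta T_1$ changes every covariance by at most $\eta B\le\sigma\alpha^{-1/2}/3$. That noise column therefore still has a larger gain than every relevant column. ∎

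### C.2 Proof of Theorem 3

There is a nonempty $U\subseteq[s]$ with $|S\cap U|$ even for all $S\in\mathcal S$. Flipping all coordinates in $U$ preserves $f$. So for each $k\in U$, the sign $z_k$ is independent of $(y,x_{[d]\setminus U})$. Set $M_0=\lceil8n\log d/\eta\rceil$.

**The first $M_0$ trees.** These trees make at most $nM_0$ splits. Suppose that $k$ is the first column of $U$ they select. Then $k$ is also selected in the run with $U\setminus\{k\}$ deleted. In that run, column $k$ and the noise columns are exchangeable. So some column of $U$ is used with probability at most $snM_0/(d-s)=o(1)$.

If none is used, choose $S\in\mathcal S$ that meets $U$. For $M\le M_0$, the function $F_M$ is orthogonal to $\chi_S$, and hence $\|F_M-f\|\ge|c_S|$.

**The later trees.** Let $X$ be the matrix of noise columns. With high probability, the off-diagonal entries of $XX^\top/(d-s)$ are $O(\sqrt{\log d/d})=o(1/n)$. So for every $r\in\mathbb R^n$, some noise column has $\langle\xi_j,r\rangle^2\ge\|r\|_2^2/2$.

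The fitted values of a tree are an orthogonal projection $\Pi r$ of the residual vector. The root split maximizes the norm of the projection onto $\operatorname{span}(1,x_j)$. Hence $\|\Pi r\|_2^2\ge\|r\|_2^2/(2n)$, and
$$\|r-\eta_t\Pi r\|_2^2=\|r\|_2^2-\eta_t(2-\eta_t)\|\Pi r\|_2^2\le\Big(1-\frac\eta{2n}\Big)\|r\|_2^2 .$$
Every leaf value is at most $\|r\|_2$ in absolute value. For all $M>M_0$, therefore,
$$\|F_M-F_{M_0}\|_\infty\le B\sqrt n\sum_{t\ge M_0}e^{-\eta t/(4n)}\le\frac{8Bn^{3/2}}{\eta d^2}=o(1).\qquad∎$$

## D Forests and Single Trees

### D.1 Proof of Theorem 6

Fix one tree, and let $n$ be its subsample size. We bound the probability $\pi_0$ that the path of a test point uses a relevant column.

**Preliminaries.** Put $h_k(y)=\mathbb E[z_k\mid y]$. Since $f$ has no linear term, $\mathbb Eh_k=\mathbb E[yh_k]=0$. Let $p_\pm$ be the densities of $y$ given $z_k=\pm1$. Then
$$\mathbb Eh_k^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{\pi^2\|f\|_\infty^2}{\tau^2}. \tag{11}$$
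The last step uses joint convexity of the squared Hellinger distance, and the fact that the square root of the noise density has a derivative of $L^2$ norm $\pi/(2\tau)$.

Rescaling the labels does not change the splits. While bounding $\pi_0$, we may thus assume that $|y|\le1$ and $\operatorname{Var}y\ge\sigma_0^2$, where $\sigma_0>0$ is absolute for $\tau\ge\|f\|_\infty$. In this subsection $C$ is absolute, $K$ is a large absolute constant, and $\lambda=\log d$.

Let $v_0,v_1,\dots$ be the path of the test point in the null tree. Its address is uniform and independent of the training data. The true tree follows this path until a relevant column wins. Put $m_l=n2^{-l}$ and $S_l(\varphi)=\sum_{i\in v_l}\varphi(y_i)$, with $S_l=0$ after the path ends. For $\varphi\ge0$,
$$\mathbb ES_l(\varphi)\le m_l\,\mathbb E\varphi . \tag{12}$$
So with probability at least $1-1/d$, the path has length at most $\ell=\lceil\log_2(nd)\rceil=O(d^{\delta_0})$.

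**Small nodes.** Let $l_0$ be the first level with $m_l<K\lambda$. By (12), $S_{l_0}(h_k^2)\le\lambda/2$ except with probability $2K\,\mathbb Eh_k^2$. The same bound then holds at all later levels.

Given the labels and the noise columns, the entries of column $k$ are independent with means $h_k(y_i)$. On $v_l$, their likelihood ratio against a fresh column has second moment
$$\prod_{i\in v_l}\big(1+h_k(y_i)^2\big)\le\sqrt d .$$
By Cauchy–Schwarz and Lemma A.1(a), the probability that this bound holds and $k$ wins at $v_l$ is at most $d^{1/4}\sqrt{(l+1)/(d-s)}$. The sum over $l\le\ell$ is $o(1)$ if $\delta_0<1/6$.

**Sums along the path.** Fix $\varphi$ with $|\varphi|\le1$. Apply Hoeffding's inequality and Lemma A.1(b). Except with probability $4/d$ per level, the selected column satisfies
$$\Big|\sum_{i\in v_l}\xi_{ij}\varphi(y_i)^p\Big|\le2\sqrt{\lambda S_l(\varphi^2)}\qquad\text{for }p=1,2 .$$
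The case $p=2$ gives $\sqrt{S_{l+1}(\varphi^2)}\le(\sqrt{S_l(\varphi^2)}+\sqrt\lambda)/\sqrt2$. With Bernstein's inequality at the root, this yields $S_l(\varphi^2)\le C(m_l\mathbb E\varphi^2+\lambda)$.

Put $\Delta_l=|S_l(\varphi)-m_l\mathbb E\varphi|$. The case $p=1$ gives $\Delta_{l+1}\le\Delta_l/2+\sqrt{\lambda S_l(\varphi^2)}$. Using Bernstein's inequality at the root again, we obtain with high probability, along the whole path,
$$\Delta_l\le C\Big(\sqrt{m_l\lambda\,\mathbb E\varphi^2}+\lambda\Big). \tag{13}$$

**Large nodes.** Let $m_l\ge K\lambda$. Put $N=|v_l|$, $a_i=y_i-\bar y_{v_l}$ and $b_0=\sigma_0/40$. Apply (13) to $1,y,y^2,h_k$ and $yh_k$, and use (11). For large $K$ and $\tau$,
$$\frac{m_l}2\le N\le2m_l,\qquad\|a\|_2^2\ge\frac{\sigma_0^2m_l}2,\qquad\Big|\sum_{i\in v_l}a_ih_k(y_i)\Big|+|S_l(h_k)|\le b_0\sqrt{m_l\lambda}. \tag{14}$$
Now apply Hoeffding's inequality to column $k$, conditionally on the labels and the noise columns. Except with probability $O(d^{-b_0^2/4})$, we have $|\sum_{i\in v_l}a_iz_{ik}|\le2b_0\sqrt{m_l\lambda}$, and the mean of column $k$ on $v_l$ is at most $1/2$ in absolute value. Its gain is then less than
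$$G_l=16\,b_0^2\,m_l\lambda/N^2 .$$

Suppose that column $k$ wins nonetheless. Then index $k$ is offered, the node may be split, and no offered noise column has gain $G_l$ or more. In that situation, (14) and Lemma A.3 with $q=\lfloor\lambda/5\rfloor$ show that a fresh column at index $k$ has gain at least $G_l$, and so wins, with probability at least $d^{-1/2}$. By Lemma A.1(a), the situation has probability at most $\sqrt d\,(l+1)/(d-s)$.

All these error probabilities sum to $o(1)$ over $l\le\ell$ if $\delta_0<\min(1/6,\,b_0^2/4)$. Altogether,
$$\pi_0\le2K\sum_{k\le s}\mathbb Eh_k^2+o(1)=O_f(\tau^{-2})+o(1).$$

**The risk.** Return to the original scale, where $|T|\le2\tau$. Given the tree, whether a test path uses a relevant column depends only on $\xi$. If it does not, $T(z,\xi)$ does not depend on $z$. Since $f$ has mean zero, $\mathbb E\langle T,f\rangle\le2\tau\|f\|\pi_0$. Average this bound over the trees, and use $\|F-f\|^2\ge\|f\|^2-2\langle F,f\rangle$. ∎

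### D.2 Proof of Proposition 7

Here $A=\emptyset$, $\sigma^2=9/4$ and $(M_1,M_2,M_3)=(0,1,2)$. The limits (7) do not use Assumption 1, and we apply them with $L=D$ and $\rho$ small.

The true tree follows the null tree until a relevant column wins. By (7), column $z_1$ never beats the best noise column. Whenever $z_2$ does, $z_3$ has a larger gain. So the first relevant column on any path is $z_3$.

If the address of $v$ ends with four plus signs, then
$$\frac{\Lambda_v}{\rho_l}\ge\sum_{m=1}^42^{-m/2}-\sum_{m>4}2^{-m/2}=\frac{1+\sqrt2}2 .$$
Since $M_3/\sigma^2=\frac89$ and $\frac89\cdot\frac{1+\sqrt2}2>1$, column $z_3$ wins at $v$. A test point has a uniform address. So all but a fraction $(15/16)^{\lfloor(D-3)/4\rfloor}$ of test points meet a split on $z_3$ at depth at most $D-3$.

By Hoeffding's inequality and a union bound, the empirical means and covariances on all subcubes of codimension at most $D$ are within $O_D(\alpha^{-1/2})$ of their population values. On $\{z_3=-1\}$ we have $f=-z_1/2$, so the next split is on $z_1$. On $\{z_3=1\}$ we have $f=z_1/2+2z_1z_2$, so the next two splits are on $z_1$ and $z_2$.

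In both cases $f$ is then constant on the node, and the prediction is exact. At the remaining test points, $|T-f|\le2\|f\|_\infty=5$. ∎
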